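# Polynomial-Time Sparse Signal Reconstruction for Chebyshev Sensing Matrices Without Separation or Sign Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact reconstruction of a real $k$-sparse signal of length $m$ from $N$ noiseless linear measurements. The sensing matrix is assumed to be *Chebyshev*: its $N\times N$ minors are nonzero and share one sign. This holds for every matrix whose columns sample a continuous one-parameter dictionary with the unique representation property. We introduce a sign-vote rule and prove that it points to the signal support, however coherent the columns are. From it we build a deterministic expansion-compression algorithm that recovers *every* $k$-sparse signal when $N\ge 36k^2\lceil\log_2 2k\rceil$. No condition is placed on the signs, magnitudes or spacing of the nonzero elements, and the sparsity level need not be known. The algorithm uses a number of exact arithmetic operations and column evaluations that is polynomial in $N$ and $\log m$. A variant needs only $N\ge b+24k$ if the signal does not change sign inside any of $b$ given consecutive blocks. Applications include exponential fitting and Gaussian deconvolution on a grid from arbitrary sample locations, and sparse polynomial interpolation from arbitrary positive points. Whether $O(k)$ measurements allow polynomial-time recovery of all signals remains open.

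**Keywords:** Chebyshev systems, sparse signal reconstruction, super-resolution, total positivity, unique representation property.

## I. Introduction

In spectroscopy, deconvolution and source localization, a measurement vector is a combination of a few columns from a finely sampled parametric dictionary. Without noise, reconstruction amounts to solving

$$(\mathrm P_0):\qquad \min_{\boldsymbol s}\|\boldsymbol s\|_{\ell_0}\quad\text{subject to}\quad \boldsymbol y=H\boldsymbol s, \tag{1.1}$$

where $H$ is a real $N\times m$ matrix and $N<m$. For general $H$, this problem is NP-hard [2].

Qiu and Dogandžić [1] study (1.1) under the *unique representation property* (URP) of [3], which requires any $N$ columns of $H$ to be linearly independent. They show that their generalized maximum likelihood (GML) rule selects the support of a $k$-sparse solution of (1.1) if URP holds, $N>2k+2$, and a Fisher information matrix is nonsingular. Their theorem needs no incoherence, but it concerns a global optimum over $2^m$ index sets. Their ExCoV algorithm searches for this optimum by expanding and compressing an index set, with no guarantee of finding it. We ask when URP also makes the search tractable.

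For continuous one-parameter dictionaries, URP is the defining property of a Chebyshev system [4]. Existing tractable methods that apply to such dictionaries need more, and they fall into four groups.

*Algebraic methods* include Prony's method, Ben-Or–Tiwari interpolation [5] and their generalizations [6]. They recover all $k$-sparse signals from $2k$ measurements, but rely on a shift structure such as equispaced samples. Irregular sampling destroys that structure. For polynomials given at arbitrary positive points, Borodin and Tiwari [7] studied whether sparse interpolation without a degree bound is decidable.

*Positivity methods* apply to general Chebyshev systems and need only about $2k$ measurements, but require a nonnegative signal [8]–[11].

*Convex methods for signed signals* require well-separated nonzero elements and suitable decay of the correlations between columns [12]–[14].

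*Preconditioning methods* handle ill-conditioned matrices with further structure [15]. For arbitrary matrices, [16] obtains small prediction error from $\mathrm{poly}(k)$ measurements, up to logarithmic factors, provided that the support is random.

To our knowledge, no polynomial-time method was known to recover all signed $k$-sparse signals from $\mathrm{poly}(k,\log m)$ measurements for every Chebyshev matrix. We make three contributions.

First, we introduce a voting rule. It expands a basis by $d$ columns, removes $d$ consecutive columns in every possible way, and compares the signs of two coefficients. At least $d$ votes are always cast, and only $O(k\log k)$ of them can miss the support.

Second, we turn the votes into a deterministic algorithm that solves (1.1) for every Chebyshev matrix and every $k$-sparse signal from $O(k^2\log 2k)$ measurements. This number is independent of $m$ and of the conditioning of $H$.

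Third, we reduce the requirement to $b+24k$ measurements when sign changes occur only between $b$ given blocks. This is a super-resolution theorem with no assumption on correlation decay.

Section II describes the model, and Section III gives the voting rule and its guarantee. Section IV presents the algorithms and their complexity. Section V contains examples and Section VI concludes. The main proofs are in the appendices.

### A. Notation

- $\boldsymbol h_j$ is the $j$th column of $H$, and $H_A$ consists of the columns indexed by $A$, in increasing order.
- $S$ is the support of $\boldsymbol s$, and $k=|S|$ is its cardinality.
- $V^-(\boldsymbol x)$ is the number of sign changes of a finite sequence after its zeros are deleted.
- $V^+(\boldsymbol x)$ is the largest number of sign changes obtainable by assigning signs to the zeros. Both counts are zero for sequences with fewer than two terms.

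## II. The Chebyshev Measurement Model

We observe $\boldsymbol y=H\boldsymbol s$ and call $H$ a *Chebyshev matrix* if

$$\det H_A>0\qquad\text{for all } A\subseteq\{1,\dots,m\}\text{ with }|A|=N. \tag{2.1}$$

If all these minors are negative, we negate one row. Condition (2.1) implies URP. It is preserved by positive rescaling of the columns, and it places no bound on coherence.

### A. Relation to the URP

Let $\boldsymbol h(t)\in\mathbb R^N$ be continuous on an interval, and suppose that its values at any $N$ distinct points are linearly independent. Then $\det[\boldsymbol h(t_1),\dots,\boldsymbol h(t_N)]$ never vanishes on the connected set $\{t_1<\dots<t_N\}$, so it has one sign there. Hence *every grid in a continuous one-parameter URP dictionary gives a Chebyshev matrix*.

### B. Two Operations That Preserve the Model

*Cyclic extension.* Define $\boldsymbol h_j$ for all integers $j$ by

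$$\boldsymbol h_{j+m}=(-1)^{N-1}\boldsymbol h_j. \tag{2.2}$$

Moving the first column of an $N\times N$ matrix to the last position multiplies its determinant by $(-1)^{N-1}$. Therefore

$$\det[\boldsymbol h_{j_1},\dots,\boldsymbol h_{j_N}]>0\qquad\text{whenever } j_1<\dots<j_N<j_1+m. \tag{2.3}$$

*Deflation.* Let $E$ be an index set with $|E|<N$, let $B$ be its complement, and put $\widetilde N=N-|E|$. Choose an $\widetilde N\times N$ matrix $Q$ whose null space is the range of $H_E$. For $j\in B$, set

$$\epsilon_j=(-1)^{|\{i\in E:\,i>j\}|},\qquad \widetilde{\boldsymbol h}_j=\epsilon_jQ\boldsymbol h_j,\qquad \widetilde s_j=\epsilon_js_j. \tag{2.4}$$

Then $Q\boldsymbol y=\widetilde H\widetilde{\boldsymbol s}$. For $A\subseteq B$ with $|A|=\widetilde N$, the minor $\det\widetilde H_A$ is a fixed nonzero multiple of $\det H_{E\cup A}$, because the signs $\epsilon_j$ account for sorting the columns. Thus $\widetilde H$ is Chebyshev, after negating a row of $Q$ if necessary. Every solution of the deflated system *lifts* uniquely to a solution of the original one, and $\widetilde{\boldsymbol s}$ lifts to $\boldsymbol s$.

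## III. The Sign-Vote Rule and Its Relation to the Signal Support

Let $N\ge2$ and $d\ge0$. Fix a set $A$ of $N+d$ indices, called *nodes*, and extend it periodically with period $m$.

A *window* consists of $d+2$ consecutive nodes $a<\dots<a'$. Windows that differ by a period are identified, so there are $N+d$ of them. The *arc* of a window is the set of all indices from $a$ to $a'$ inclusive, reduced modulo $m$.

Drop the $d$ interior nodes of a window. The remaining $N$ columns form a basis, so there is a unique representation

$$\boldsymbol y=\alpha\,\boldsymbol h_a+\beta\,\boldsymbol h_{a'}+H_C\,\boldsymbol z, \tag{3.1}$$

where $C$ consists of the $N-2$ nodes outside the window and (2.2) applies. The window *votes* if

$$\alpha\beta\ge0. \tag{3.2}$$

If $\boldsymbol y$ is a single column that is not a node, a window votes exactly when its arc contains that column. For a general signal, distant elements can cause votes and nearby elements can cancel each other. The following theorem limits both effects.

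**Theorem 1:** Let $H$ be a Chebyshev matrix with $N\ge2$, and let $A$ consist of $N+d$ nodes.

(a) For every $\boldsymbol y\in\mathbb R^N$, at least $d$ windows vote.

(b) If $\boldsymbol y=H\boldsymbol s$, $|S|=k$ and $S\not\subseteq A$, then at most $2k\lceil\log_2k\rceil$ voting windows have arcs disjoint from $S$.

*Proof:* See Appendix A. □

The bound in (b) does not depend on $d$. Hence a sufficiently large $d$ of order $k\log 2k$ forces at least half of the votes to fall on arcs that meet the support.

Part (a) is a form of the known fact that the dual of a convex polygonal curve is convex; compare the positivity of the twist map in [17]. We prove it by the corner-cutting argument used for B-splines [18]. Part (b) starts from Laguerre's proof of Descartes' rule by Rolle's theorem [19]. Applied separately to each gap in the support, that argument gives a bound of order $k^2$. We obtain $k\log k$ by sharing the elimination steps among neighboring gaps.

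## IV. The Reconstruction Algorithm

Like ExCoV [1], the algorithm separates the indices into significant and insignificant ones and alternates expansion with compression. Its moves are guided by votes instead of a likelihood. The votes are accumulated by multiplicative reweighting, a standard device; see, e.g., [20].

Let $K$ be the largest integer with $N\ge36K^2\lceil\log_22K\rceil$, and set

$$d_\star=4K\lceil\log_22K\rceil,\qquad q=8Kd_\star,\qquad d=\min\{d_\star,\,m-N\}. \tag{4.1}$$

These quantities depend only on the size of $H$.

**Step 0 (Initialization):** Set $p_j=1$ for $j=1,\dots,m$.

**Step 1 (Deflation):** Put $P=\sum_jp_j$ and $\tau=P/q$. Let $E=\{j:p_j>\tau\}$, let $B$ be its complement, and form the deflated system (2.4).

**Step 2 (Expansion):** Call $j\in B$ a *marker* if the interval

$$\Big(\sum_{i\in B,\,i<j}p_i,\ \sum_{i\in B,\,i\le j}p_i\Big] \tag{4.2}$$

contains an integer multiple of $\tau$. Let $A$ consist of all markers, together with the smallest remaining indices of $B$ needed to reach $|A|=\widetilde N+d$.

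**Step 3 (Compression):** For each window of $A$, solve (3.1) in the deflated system and lift the solution. If a lifted solution has at most $K$ nonzero elements, output it and stop.

**Step 4 (Reweighting):** For $j\in B$, let $c_j$ be the fraction of voting windows whose arcs contain $j$. Replace $p_j$ by $(1+c_j)p_j$ and return to Step 1.

**Theorem 2:** Let $H$ be a Chebyshev matrix and let $\boldsymbol y=H\boldsymbol s$, where $\boldsymbol s$ has $k\ge1$ nonzero elements. If

$$N\ge36\,k^2\lceil\log_22k\rceil, \tag{4.3}$$

then the algorithm outputs $\boldsymbol s$ within $1+11k\ln m$ cycles.

*Proof:* See Appendix B. □

By URP and (4.3), $\boldsymbol s$ is the unique solution of (1.1). If the Fisher information condition of [1, Theorem 1] also holds, that theorem identifies its support with the global GML optimum. In this setting, Theorem 2 therefore computes the index set that ExCoV approximates.

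### A. A Variant With Linearly Many Measurements

Suppose that $\{1,\dots,m\}$ is partitioned into $b$ given blocks of consecutive indices. Take

$$K=\lfloor(N-b)/24\rfloor,\qquad q=12K. \tag{4.4}$$

Keep Steps 0 and 1 and the definition of markers, and replace the other steps as follows.

**Step 2′ (Cuts):** Place a *cut* between neighboring elements $j<j'$ of $B$ if $j$ is a marker, if $j'\ne j+1$, or if $j$ and $j'$ lie in different blocks. Add the leftmost unused cuts until there are $\widetilde N$ cuts. They divide $B$ into $\widetilde N+1$ *cells*.

**Step 3′ (Solution):** With cut $c$ lying between $j_c$ and $j'_c$, solve

$$Q\boldsymbol y=\sum_{c=1}^{\widetilde N}z_c\big(\widetilde{\boldsymbol h}_{j_c}+\widetilde{\boldsymbol h}_{j'_c}\big). \tag{4.5}$$

Lift the resulting solution of the deflated system. If it has at most $K$ nonzero elements, output it and stop.

**Step 4′ (Reweighting):** Let $\sigma_c=1$ if $z_c\ge0$ and $\sigma_c=-1$ otherwise. Flag the two outer cells and every cell whose two bounding cuts have equal $\sigma_c$. Double $p_j$ throughout the flagged cells and return to Step 1.

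**Theorem 3:** Let $H$ be a Chebyshev matrix and let $\boldsymbol y=H\boldsymbol s$, where $\boldsymbol s$ has $k\ge1$ nonzero elements. Assume that no block contains both a positive and a negative element of $\boldsymbol s$. If

$$N\ge b+24k, \tag{4.6}$$

then the variant outputs $\boldsymbol s$ within $1+6k\ln m$ cycles.

*Proof:* See Appendix C. □

The signs of the blocks need not be known. If elements of opposite sign are at least $\Delta$ indices apart, blocks of length $\Delta$ give $N\ge\lceil m/\Delta\rceil+24k$. Elements of equal sign may be adjacent.

### B. Complexity and Memory Requirements

One cycle of either algorithm reads at most $2N$ columns and solves at most $2N$ linear systems of order at most $N$. The linear algebra therefore costs $O(kN^4\log m)$ operations in total.

The weights need not be stored individually. Each cycle introduces $O(N)$ breakpoints, so after $t$ cycles the weights are constant on each of $O(tN)$ intervals. The set $E$ can be read from this representation, and the markers can be found by binary search. Hence the operation count and memory are polynomial in $N$ and $\log m$, and only $O(kN\log m)$ columns are ever evaluated.

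After $t$ cycles the weights are at most $2^t$ and have a common denominator at most $(2N)^t$. Each linear system is formed afresh from $H$ and $\boldsymbol y$. For explicitly given rational data, the algorithms thus also run in time polynomial in the input bit length.

## V. Examples

Throughout this section, $N$ satisfies (4.3) and the measurements are exact.

### A. One-dimensional Signal Reconstruction

For any distinct real numbers $x_1,\dots,x_N$, the functions $t\mapsto e^{x_nt}$ form a Chebyshev system [4]. Theorem 2 gives the following consequences.

*Exponential fitting.* A sum $\sum_js_je^{-t_jx}$ with $k$ terms, whose rates lie on a known grid of size $m$, can be recovered from its values at any $N$ distinct times.

*Gaussian deconvolution.* Since $e^{-(x-t)^2}=e^{-x^2}e^{2xt}e^{-t^2}$, the Gaussian kernel also gives Chebyshev matrices. Any $k$ signed spikes on a known grid can be recovered from any $N$ distinct samples of the blurred signal. Spikes of opposite sign may occupy adjacent grid points, however fine the grid.

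*Sparse interpolation.* A real polynomial with $k$ terms and degree less than $m$ can be recovered from its values at any $N$ distinct positive points. Each column is computed by repeated squaring, so the total number of arithmetic operations and comparisons is polynomial in $N$ and $\log m$.

### B. Two-dimensional Image Reconstruction

Let $Y=H_1XH_2^T$, where $X$ has $k$ nonzero elements and $H_1,H_2$ are Chebyshev matrices with $N$ rows each. Separable Gaussian blur is an example. Every column of $XH_2^T$ has at most $k$ nonzero elements, so Theorem 2 recovers $XH_2^T$ column by column. Applying it again to the rows recovers $X$.

## VI. Concluding Remarks

For grids in continuous one-parameter dictionaries, URP suffices for polynomial-time recovery of every $k$-sparse signal from $O(k^2\log 2k)$ noiseless measurements. When sign changes are confined to the boundaries of $b$ known blocks, $b+24k$ measurements suffice.

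Three limitations remain. Uniqueness holds already at $N=2k$, and we have not closed the gap between this bound and (4.3). We assume exact data and arithmetic; Chebyshev matrices can be extremely ill-conditioned, and we claim no stability under noise. Finally, the proofs use the ordering of the columns and do not cover URP matrices whose maximal minors have mixed signs.

## Appendix A: Proof of Theorem 1

### Part (a)

The set of $\boldsymbol y$ that receive at least $d$ votes is closed. We may therefore assume that $\boldsymbol y$ lies in no hyperplane spanned by $N-1$ columns.

For a set $A$ of $n\ge N$ nodes, list the columns at its periodically extended nodes in order as $(\boldsymbol g_j)_{j\in\mathbb Z}$. Then $\boldsymbol g_{j+n}=(-1)^{N-1}\boldsymbol g_j$. Define

$$\ell_j(\boldsymbol v)=\det[\boldsymbol g_{j+1},\dots,\boldsymbol g_{j+N-1},\boldsymbol v],\qquad f_j=\ell_j(\boldsymbol y)\neq0. \tag{A.1}$$

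The products $f_jf_{j+1}$ have period $n$. Let $\chi(A)$ be the number of negative products in one period.

**Lemma 1:** $\chi(A)\le N$.

*Proof:* This is trivial for $n=N$, so it suffices to show that adding a node cannot increase $\chi$. Label the nodes so that the new column $\boldsymbol g$ lies between $\boldsymbol g_0$ and $\boldsymbol g_1$.

For $j=-N+1,\dots,-1$, consider the list $\boldsymbol g_{j+2},\dots,\boldsymbol g_{j+N-1}$ with $\boldsymbol g$ inserted in its proper position. These are exactly the lists of $N-1$ consecutive nodes that contain $\boldsymbol g$. Let $\ell_j^*$ be the corresponding functional, defined as in (A.1).

Both $\ell_j$ and $\ell_{j+1}$ vanish on $\boldsymbol g_{j+2},\dots,\boldsymbol g_{j+N-1}$, and they span the space of functionals that do so. Hence

$$\ell_j^*=\mu_j\ell_j+\nu_j\ell_{j+1}. \tag{A.2}$$

At $\boldsymbol g_{j+N}$, the functional $\ell_{j+1}$ vanishes, while $\ell_j^*$ and $\ell_j$ are positive by (2.3). Thus $\mu_j>0$. At $\boldsymbol g_{j+1}$, the functional $\ell_j$ vanishes, while $\ell_j^*$ and $\ell_{j+1}$ both have sign $(-1)^{N-1}$. Thus $\nu_j>0$.

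The new sequence arises from $(f_j)$ by two operations in each period. First, $\mu_jf_j+\nu_jf_{j+1}$ is inserted between $f_j$ and $f_{j+1}$ for $j=-N+1,\dots,-1$. This creates no additional sign change. Second, $f_{-N+2},\dots,f_{-1}$ are deleted, which cannot increase the number of sign changes. □

Now let $n=N+d$ and consider the window whose end columns are $\boldsymbol g_{j+N}$ and $\boldsymbol g_{j+n+1}$. Substituting (3.1) into (A.1) gives

$$f_j=\alpha\det[\boldsymbol g_{j+1},\dots,\boldsymbol g_{j+N}],\qquad f_{j+1}=\beta\det[\boldsymbol g_{j+1},\dots,\boldsymbol g_{j+N}].$$

The window therefore votes exactly when $f_jf_{j+1}>0$. By Lemma 1, the number of votes is $n-\chi(A)\ge d$.

### Part (b)

Choose an element of $S\setminus A$. By (2.2)–(2.3), we may relabel the columns cyclically so that this element has index $1$. The relabeling changes only signs in $\boldsymbol s$ and preserves all votes. Write

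$$S=\{1=t_0<t_1<\dots<t_{k-1}\},\qquad t_k=m+1,$$

and call the open integer intervals $W_i=(t_{i-1},t_i)$, $i=1,\dots,k$, the *gaps*. An arc disjoint from $S$ lies in a single gap.

For $Z\subseteq\{2,\dots,m\}$ with $|Z|=N-1$, define

$$u_Z(\boldsymbol v)=\frac{\det[\boldsymbol v,H_Z]}{\det[\boldsymbol h_1,H_Z]}.$$

This functional vanishes on the columns of $H_Z$ and equals one at $\boldsymbol h_1$. By (2.1),

$$\operatorname{sign}u_Z(\boldsymbol h_t)=(-1)^{|\{j\in Z:\,j<t\}|},\qquad t\notin Z. \tag{A.3}$$

For $T\subseteq S\setminus\{1\}$, a *$T$-run* is a set $I$ of $d+1+|T\setminus A|$ consecutive elements of $A\setminus T$, in the ordinary linear order. For each $T$-run, the set

$$Z(I,T)=(A\cup T)\setminus I$$

has $N-1$ elements and does not contain $1$.

For an integer interval $W$, list the $T$-runs contained in $W$ from left to right. Let $v(W,T)$ be the count $V^+$ of the resulting sequence of numbers $u_{Z(I,T)}(\boldsymbol y)$. The signal elements indexed by $T$ do not contribute to these numbers. The next lemma eliminates one more element at the cost of at most one sign change.

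**Lemma 2:** If $t\in S\setminus(T\cup\{1\})$ and $t\notin W$, then

$$v(W,T)\le v(W,T\cup\{t\})+1. \tag{A.4}$$

*Proof:* If $t\in A$, the two sequences are identical. Suppose that $t\notin A$, and let $I_1,\dots,I_L$ be the $T$-runs in $W$. We may assume $L\ge2$. The $(T\cup\{t\})$-runs in $W$ are then $I_l\cup I_{l+1}$, $l=1,\dots,L-1$. Write

$$u_l=u_{Z(I_l,T)},\qquad u'_l=u_{Z(I_l\cup I_{l+1},\,T\cup\{t\})}.$$

All runs $I_l$ lie on the same side of $t$. By (A.3), the sign of $u_l(\boldsymbol h_t)$ is therefore independent of $l$.

Let $a<a'$ be the first and last elements of $I_l\cup I_{l+1}$, and put $C=(A\cup T)\setminus(I_l\cup I_{l+1})$. The zero sets of $u_l$, $u_{l+1}$ and $u'_l$ are $C\cup\{a'\}$, $C\cup\{a\}$ and $C\cup\{t\}$, respectively. Hence

$$\frac{u_{l+1}}{u_{l+1}(\boldsymbol h_t)}-\frac{u_l}{u_l(\boldsymbol h_t)}=\lambda_lu'_l \tag{A.5}$$

for some scalar $\lambda_l$, because the left side vanishes on the columns indexed by $C\cup\{t\}$. Evaluating at $\boldsymbol h_a$ gives

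$$\lambda_l=-\frac{u_l(\boldsymbol h_a)}{u_l(\boldsymbol h_t)\,u'_l(\boldsymbol h_a)}.$$

By (A.3), the ratio $u_l(\boldsymbol h_a)/u'_l(\boldsymbol h_a)$ is positive if $t$ lies to the right of $W$ and negative if it lies to the left. Thus all $\lambda_l$ are nonzero and have the same sign.

Set $x_l=u_l(\boldsymbol y)/u_l(\boldsymbol h_t)$. Then $V^+(\boldsymbol x)=v(W,T)$. By (A.5), the sequence of differences $x_{l+1}-x_l$ has $V^+$ equal to $v(W,T\cup\{t\})$.

If $V^+(\boldsymbol x)=r\ge1$, there are indices $l_0<\dots<l_r$ and a sign $\varepsilon$ with $\varepsilon(-1)^ix_{l_i}\ge0$. For each $i=1,\dots,r$, we then have $\varepsilon(-1)^i(x_{l_i}-x_{l_{i-1}})\ge0$. So some $l$ with $l_{i-1}\le l<l_i$ satisfies $\varepsilon(-1)^i(x_{l+1}-x_l)\ge0$. These $r$ differences alternate weakly, which gives $v(W,T\cup\{t\})\ge r-1$. □

**Lemma 3:** Let $W=(t_i,t_{i+r})$ span $r\ge1$ consecutive gaps, and let $T=S\cap W$. Then

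$$\sum_{j=i+1}^{i+r}v(W_j,\emptyset)\le v(W,T)+r\lceil\log_2r\rceil. \tag{A.6}$$

*Proof:* We use induction on $r$. The case $r=1$ is an identity. For $r\ge2$, put $r'=\lfloor r/2\rfloor$ and $r''=\lceil r/2\rceil$, and define

$$W'=(t_i,t_{i+r'}),\quad W''=(t_{i+r'},t_{i+r}),\quad T'=S\cap W',\quad T''=S\cap W''.$$

The set $T\setminus T'$ has $r''$ elements, all outside $W'$. The set $T\setminus T''$ has $r'$ elements, all outside $W''$. Repeated use of Lemma 2 yields

$$v(W',T')+v(W'',T'')\le v(W',T)+v(W'',T)+r.$$

The sequences defining $v(W',T)$ and $v(W'',T)$ are disjoint contiguous parts of the sequence defining $v(W,T)$. Therefore

$$v(W',T)+v(W'',T)\le v(W,T).$$

Apply the induction hypothesis to $W'$ and $W''$. Since $\lceil\log_2r'\rceil\le\lceil\log_2r''\rceil=\lceil\log_2r\rceil-1$, we obtain (A.6). □

Take $W=(1,m+1)$ and $T=S\setminus\{1\}$. Every term $u_{Z(I,T)}(\boldsymbol y)$ equals $s_1\ne0$, so $v(W,T)=0$. Lemma 3 gives

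$$\sum_{i=1}^kv(W_i,\emptyset)\le k\lceil\log_2k\rceil. \tag{A.7}$$

A window inside a gap is the union of two consecutive $\emptyset$-runs. In the notation of (3.1), the two corresponding terms are

$$u_{C\cup\{a'\}}(\boldsymbol y)=\alpha\,u_{C\cup\{a'\}}(\boldsymbol h_a),\qquad u_{C\cup\{a\}}(\boldsymbol y)=\beta\,u_{C\cup\{a\}}(\boldsymbol h_{a'}).$$

No element of $C$ lies between $a$ and $a'$. By (A.3), the factors multiplying $\alpha$ and $\beta$ have opposite signs. The window thus votes exactly when the product of these two consecutive terms is nonpositive.

In any sequence $\boldsymbol x$, at most $2V^+(\boldsymbol x)$ indices $l$ satisfy $x_lx_{l+1}\le0$. Indeed, at least half of these indices have the same parity. Their pairs $(x_l,x_{l+1})$ are disjoint, so signs can be assigned to zeros to make each pair a sign change. Combining this with (A.7) proves part (b). □

## Appendix B: Proof of Theorem 2

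We first record two facts that apply to both algorithms.

**Lemma 4:** In every cycle, $|E|<q$ and there are at most $q-|E|$ markers. A set of consecutive elements of $B$ that contains $r$ markers has total weight less than $(r+1)\tau$.

*Proof:* Each element of $E$ has weight greater than $P/q$, so $|E|<q$ and the weight of $B$ is at most $(q-|E|)\tau$. This bounds the number of markers. Each interval (4.2) has length at most $\tau$ and so contains at most one multiple of $\tau$. A half-open interval of length at least $(r+1)\tau$ contains at least $r+1$ such multiples, which proves the last claim. □

**Lemma 5:** Define

$$\Phi=\sum_{i\in S}\ln(p_i/P). \tag{B.1}$$

Initially $\Phi=-k\ln m$, and always $\Phi\le0$. An update $p_j\leftarrow(1+c_j)p_j$ with $0\le c_j\le1$ increases $\Phi$ by at least

$$(\ln2)\sum_{i\in S}c_i-\frac kP\sum_jp_jc_j. \tag{B.2}$$

*Proof:* The first two claims are immediate. For the third, use $\ln(1+c)\ge c\ln2$ on $[0,1]$ in the numerators of (B.1), and $\ln(1+x)\le x$ in the denominator. □

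*Proof of Theorem 2:* By (4.3), $k\le K$. By (4.1), $N\ge9Kd_\star=q+Kd_\star$. Lemma 4 then gives

$$\widetilde N>Kd_\star\ge4. \tag{B.3}$$

There are at most $q-|E|\le\widetilde N$ markers, and $|B|=m-|E|\ge\widetilde N+d$. Step 2 is therefore well defined.

Any output differs from $\boldsymbol s$ by a null vector of $H$ with at most $2K\le N$ nonzero elements. By URP, it equals $\boldsymbol s$. It remains to bound the number of cycles.

Suppose that $S\setminus E\subseteq A$. Each node is dropped by exactly $d$ windows, and by (B.3) there are $\widetilde N+d>kd$ windows. Some window therefore drops no element of $S\setminus E$. Its solution is $\widetilde{\boldsymbol s}$, and the algorithm stops.

In a cycle that does not stop, we thus have $S\setminus E\not\subseteq A$. In particular $A\ne B$, so $d<m-N$ and $d=d_\star$. Apply Theorem 1 to the deflated system. There are at least $d_\star$ votes, and at most $2K\lceil\log_2K\rceil\le d_\star/2$ of them have arcs disjoint from $S\setminus E$. Setting $c_j=0$ on $E$, we obtain

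$$\sum_{i\in S}c_i\ge\tfrac12. \tag{B.4}$$

Every arc consists of at most two sets of consecutive elements of $B$ and contains at most $d_\star+2$ markers. By Lemma 4, its weight is less than $(d_\star+4)\tau\le2d_\star\tau=P/(4K)$. Averaging over the voting windows gives

$$\sum_jp_jc_j\le\frac P{4K}. \tag{B.5}$$

By (B.2), (B.4) and (B.5), the cycle increases $\Phi$ by at least $\tfrac12\ln2-\tfrac14>\tfrac1{11}$. Lemma 5 allows at most $11k\ln m$ such cycles. □

## Appendix C: Proof of Theorem 3

We use a classical property of Chebyshev matrices [4] and include its short proof.

**Lemma 6:** If $H$ is a Chebyshev matrix with $N$ rows, then every nonzero $\boldsymbol v$ with $H\boldsymbol v=\boldsymbol 0$ satisfies $V^-(\boldsymbol v)\ge N$.

*Proof:* By URP, $\boldsymbol v$ has more than $N$ nonzero elements. If $V^-(\boldsymbol v)<N$, its support can be split into exactly $N$ nonempty consecutive groups $G_1,\dots,G_N$, with $\boldsymbol v$ of one sign on each. The $N$ vectors $\sum_{j\in G_i}|v_j|\boldsymbol h_j$ have positive determinant, by multilinearity and (2.1). However, $H\boldsymbol v=\boldsymbol 0$ makes them linearly dependent, a contradiction. □

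*Proof of Theorem 3:* By (4.6), $k\le K$. Since $2K\le N$, any output equals $\boldsymbol s$.

By Lemma 4, the number of compulsory cuts in Step 2′ is at most

$$(q-|E|)+|E|+(b-1)<N-|E|,$$

where we used $N\ge b+2q$. There are $m-|E|-1\ge\widetilde N$ positions available for cuts. Step 2′ is therefore well defined.

For $\boldsymbol z\in\mathbb R^{\widetilde N}$, let

$$\boldsymbol x(\boldsymbol z)=\sum_cz_c(\boldsymbol e_{j_c}+\boldsymbol e_{j'_c}),$$

where the $\boldsymbol e_j$ are the coordinate vectors of $\mathbb R^B$. This linear map is injective. Given $\boldsymbol w\in\mathbb R^B$, write its elements in order and insert two copies of $-z_c$ at each cut $c$. Call the resulting sequence $\boldsymbol\xi(\boldsymbol w,\boldsymbol z)$. The elements of $\boldsymbol w-\boldsymbol x(\boldsymbol z)$ are sums over disjoint consecutive groups of this sequence. Hence

$$V^-\big(\boldsymbol w-\boldsymbol x(\boldsymbol z)\big)\le V^-\big(\boldsymbol\xi(\boldsymbol w,\boldsymbol z)\big). \tag{C.1}$$

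For $\boldsymbol w=\boldsymbol 0$, the right side is at most $\widetilde N-1$. By Lemma 6, $\widetilde H\boldsymbol x(\boldsymbol z)=\boldsymbol 0$ forces $\boldsymbol z=\boldsymbol 0$. Thus (4.5) has a unique solution $\boldsymbol z$.

Consider a cycle that does not stop. Then $\widetilde{\boldsymbol s}-\boldsymbol x(\boldsymbol z)$ is a nonzero null vector of $\widetilde H$. Let $D$ be the number of flagged interior cells, and let $F$ be the number of flagged cells that meet $S$.

Replacing each $-z_c$ by $-\sigma_c$ in $\boldsymbol\xi(\widetilde{\boldsymbol s},\boldsymbol z)$ cannot decrease $V^-$. The terms $-\sigma_c$ alone have $\widetilde N-1-D$ sign changes.

Every cell consists of consecutive integers within one block. The signs $\epsilon_j$ in (2.4) are constant there, so the nonzero elements of $\widetilde{\boldsymbol s}$ in a cell share one sign. Inserting them into an unflagged cell, whose bounding signs differ, adds no sign change. Inserting them into a flagged cell adds at most two. Lemma 6 and (C.1) now give

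$$\widetilde N\le\widetilde N-1-D+2F. \tag{C.2}$$

It follows that $F\ge1$ and that the number of flagged cells is $D+2\le2F+1\le3F$.

Each cell contains at most one marker, so its weight is less than $2\tau$ by Lemma 4. The flagged cells thus have total weight at most $6F\tau=FP/(2K)$, and they contain at least $F$ elements of $S$. By Lemma 5, the cycle increases $\Phi$ by at least

$$F\left(\ln2-\tfrac12\right)>\tfrac16.$$

There are therefore at most $6k\ln m$ cycles that do not stop. □
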